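# A Short Proof of the Error Bound for Decentralized Decoding of 1-Bit Compressive Measurements

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen, Zhu and Zhu decode a sparse signal from heterogeneous 1-bit measurements by running a generalized alternating direction method of multipliers (ADMM) over a network. Their main theorem bounds the error at each node by a statistical term plus a geometrically decaying term. We obtain both terms from one scalar recursion, using a potential centered at the true parameter. The argument needs no pooled estimate, optimal multiplier or lower bound on sample eigenvalues, and it uses only textbook concentration inequalities. It also covers singular designs, which the stated assumptions permit. The original statement has $\log N$ in the penalty and $\log p$ in the rate. We prove it when $\log N=O(\log p)$, show that this condition is necessary, and give the corrected bound otherwise.

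*Key words and phrases:* Decentralized estimation, generalized ADMM, lasso, linear convergence, potential function.

## 1. Introduction

In 1-bit compressive sensing (CS), a sparse signal is recovered from the signs of linear measurements (Boufounos and Baraniuk, 2008). Chen, Zhu and Zhu (in press), henceforth CZZ, study a network of $m$ nodes that communicate only with their neighbors. Node $j$ holds $n$ observations $(\mathbf x_{i,j},Y_{i,j})$ from

$$Y_j=\xi_j\,\mathrm{sign}(\mathbf x_j^{\mathrm T}\beta^\dagger+\varepsilon_j),\qquad j=1,\ldots,m. \tag{1.1}$$

Here $\beta^\dagger\in\mathbb R^p$ has $s$ nonzero entries, $\xi_j\in\{-1,1\}$ is a sign flip, and $(\xi_j,\varepsilon_j)$ is independent of $\mathbf x_j$. The $N=mn$ observations are independent, and their laws may vary with $j$. Theorem 1 of CZZ asserts that a generalized ADMM reaches the accuracy of the pooled lasso at a linear rate.

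A proof has to deal with three difficulties.

1. *Nonunique Multipliers:* The nodes can share a subgradient of the $\ell_1$ penalty in many ways, so there is no single dual point toward which the iteration contracts.

2. *Growing Dimension:* The convergence factor must stay away from one as $p$ and $n$ grow. Linear convergence on each fixed data set is not enough.

3. *Singular Designs:* Sub-Gaussian sensing vectors with $p<n$ can have singular local and pooled sample covariances. Section 3 gives an example.

CZZ, like Liu, Mao and Zhang (2022), split the error at the pooled lasso. They combine a linear convergence result, for which they invoke local strong convexity, with a separate statistical bound. Our comparisons refer to this argument as it is described in their Section 3.

Other related analyses are of two kinds. 1) *Convergence to the Minimizer:* Chang, Hong and Wang (2015) study the same iteration, but their linear rate excludes nonsmooth penalties. Alghunaim, Yuan and Sayed (2019) give a concise proof for an algorithm with a different dual update. Latafat, Freris and Patrinos (2019) and Yuan and Xiao (2026) treat related algorithms through metric subregularity, with constants that depend on the problem instance. 2) *Convergence to Statistical Precision:* Agarwal, Negahban and Wainwright (2012) showed that restricted curvature gives a linear rate down to the noise level. Maros et al. (2022) and Ji et al. (2023) obtain network versions for other algorithms, which confine the iterates to an $\ell_1$ ball.

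Our proof rests on three observations.

- *One Center:* The usual ADMM energy inequality can be centered at any point where the pooled gradient is bounded entrywise by the penalty level. The true parameter is such a point, so optimization and estimation are handled together.

- *A Slice of a Cube:* The relevant multipliers are the points of a cube with a prescribed average over the nodes. The distance to this set can be bounded one coordinate at a time, with no dependence on $p$.

- *A Common Vector Nearest Zero:* We compare the local estimates with the vector that is coordinatewise nearest zero within their range. This turns the $m$ local penalties into the pooled penalty with no remainder.

Several ingredients are borrowed. The energy calculation is standard, as is the use of the consensus term to transfer pooled curvature (Chang, Hong and Wang, 2015; Shi et al., 2015). Measuring distance to a set of multipliers comes from the error-bound literature above, and our cube estimate is an explicit case of the bound of Hoffman (1952). Centering at the truth is familiar from iterative hard thresholding (Blumensath and Davies, 2009). The vector nearest zero is the minmod of numerical analysis (LeVeque, 2002). What we add is their combination into a single recursion for this algorithm.

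Section 2 recalls the estimator, Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs.

We write $|v|_q$ for the $\ell_q$ norm. For a positive semidefinite matrix $A$, let $|v|_A^2=v^{\mathrm T}Av$ and let $A^+$ be the pseudoinverse. A vector $a\in\mathbb R^{mp}$ has blocks $a^{(1)},\ldots,a^{(m)}\in\mathbb R^p$ with average $\bar a$, and $\mathbf 1\otimes b$ has every block equal to $b$. Finally, $\phi(x)=\min(x^2,x)$ for $x\ge0$.

## 2. Decentralized 1-Bit Compressive Sensing

### 2.1 The least squares target

As in CZZ, the sensing vectors have mean zero and a common covariance $\Sigma$, the signal is normalized by $\beta^{\dagger\mathrm T}\Sigma\beta^\dagger=1$, and the following condition holds.

(A1) For every $j$, $E(\mathbf x_j\mid \mathbf x_j^{\mathrm T}\beta^\dagger)=\Sigma\beta^\dagger(\mathbf x_j^{\mathrm T}\beta^\dagger)$.

The population least squares coefficient is $\beta^*=\Sigma^{-1}m^{-1}\sum_jE(\mathbf x_jY_j)$. The next fact is classical (Li and Duan, 1989), and Huang et al. (2018) used it for 1-bit CS.

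**Lemma 1.** Under (A1), $\beta^*=\kappa\beta^\dagger$ for some $\kappa\in[-1,1]$.

Define the local and pooled losses by

$$f_j(b)=\frac1{2n}\sum_{i=1}^n(Y_{i,j}-\mathbf x_{i,j}^{\mathrm T}b)^2,\qquad f=\frac1m\sum_{j=1}^m f_j .$$

Their Hessians are the sample covariances $\widehat\Sigma_j$ and $\widehat\Sigma$. For a penalty level $\lambda>0$, a pooled lasso estimate $\widehat\beta$ is a minimizer of $F(b)=f(b)+\lambda|b|_1$. Expanding the square gives

$$F(b+v)-F(b)=\tfrac12|v|_{\widehat\Sigma}^2+G_b(v),\qquad G_b(v)=\lambda\big(|b+v|_1-|b|_1\big)+v^{\mathrm T}\nabla f(b). \tag{2.1}$$

### 2.2 The generalized ADMM

Let $\mathcal G$ be the undirected communication graph and $\mathcal N(j)$ the set of neighbors of node $j$. Fix $\tau>0$ and step lengths $\rho_j>0$, and put $\omega_j=1/(2\tau|\mathcal N(j)|+\rho_j)$. From initial estimates $\beta_0^{(j)}$ and $\mathbf p_0^{(j)}=0$, Algorithm 1 of CZZ computes

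$$\mathbf p_{t+1}^{(j)}=\mathbf p_t^{(j)}+\tau\sum_{k\in\mathcal N(j)}(\beta_t^{(j)}-\beta_t^{(k)}), \tag{2.2a}$$

$$\beta_{t+1}^{(j)}=\mathcal S_{\lambda\omega_j}\Big[\omega_j\Big\{\rho_j\beta_t^{(j)}-\nabla f_j(\beta_t^{(j)})-\mathbf p_{t+1}^{(j)}+\tau\sum_{k\in\mathcal N(j)}(\beta_t^{(j)}+\beta_t^{(k)})\Big\}\Big], \tag{2.2b}$$

where $\mathcal S$ is soft thresholding. We write $\beta_t,\mathbf p_t\in\mathbb R^{mp}$ for the stacked vectors.

## 3. Theoretical Results

The remaining assumptions of CZZ are as follows.

(A2) The graph $\mathcal G$ is connected and loopless.

(A3) There are constants $c_1,C_1>0$ with $E\exp\{c_1(\mathbf x_j^{\mathrm T}v)^2\}\le C_1$ for all $j$ and all unit vectors $v$.

(A4) The ratio $p/n$ is at most a constant smaller than one, and the eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$.

(A5) For every $j$, $|\beta_0^{(j)}-\beta^*|_2=O_p(1)$.

These assumptions do not imply strong convexity. Take $p=n/2$, and let $\mathbf x_j$ be a standard normal vector multiplied by an independent variable that equals $2\sqrt m$ with probability $1/(4m)$ and zero otherwise. Then (A1), (A3) and (A4) hold for fixed $m$. Only about $n/4$ sensing vectors are nonzero, so $\widehat\Sigma$ and all the $\widehat\Sigma_j$ are singular with probability tending to one.

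We begin with a deterministic result that does not require strong convexity.

**Proposition 1** (Linear Convergence up to a Tolerance)**.** Assume (A2), and let $\rho_j\ge\lambda_{\max}(\widehat\Sigma_j)$ and $0<\rho_-\le\rho_j\le\rho_+$ for all $j$. Let $b\in\mathbb R^p$, $\eta\ge0$ and $\mu>0$, and put $h(v)=G_b(v)+\eta\min(|v|_2,1)$. Suppose that, for all $v\in\mathbb R^p$,

$$|\nabla f(b)|_\infty\le\lambda,\qquad h(v)\ge0,\qquad |v|_{\widehat\Sigma}^2+h(v)\ge\mu\,\phi(|v|_2). \tag{3.1}$$

Then there are $K<\infty$ and $\gamma\in(0,1)$, depending only on $\mathcal G,\tau,\rho_-,\rho_+$ and $\mu$, such that for all $T\ge0$,

$$|\beta_T-\mathbf 1\otimes b|_2\le K\eta+\exp\{K(1+|\beta_0|_2^2+|b|_2^2)\}\,\gamma^T .$$

The main theorem is the case $b=\beta^*$. For the step lengths, we require a constant $\rho_+$ such that, with probability tending to one,

$$\lambda_{\max}(\widehat\Sigma_j)\le\rho_j\le\rho_+\quad\text{for all }j. \tag{3.2}$$

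The lower bound is the rule of CZZ. An upper bound is implicit in their result, since the iterates freeze as $\rho_j\to\infty$. Under (A3) and (A4), $\lambda_{\max}(\widehat\Sigma_j)$ is bounded with probability tending to one (Vershynin, 2018, Theorem 4.6.1), so (3.2) places no further restriction on the data.

Let $\theta_{T+1}^{(j)}$ be the angle between $\beta_{T+1}^{(j)}$ and $\beta^\dagger$, with cosine zero if $\beta_{T+1}^{(j)}=0$. In Theorem 1 the network is given and $n\to\infty$, while $p$, $s$ and $T$ may vary with $n$.

**Theorem 1.** Assume (A1)–(A5) and (3.2). Let $\lambda=C_0(\ell/N)^{1/2}$, where $C_0$ is a sufficiently large constant, $\log p\le\ell\le N$ and $\ell\to\infty$. There are constants $C$ and $\gamma\in(0,1)$ and a variable $R=O_p(1)$ such that, with probability tending to one,

$$|\beta_{T+1}^{(j)}-\beta^*|_2\le C\sqrt{\frac{s\ell}{N}}+R\gamma^T\qquad\text{for all }j\text{ and all }T\ge0. \tag{3.3}$$

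If $\kappa\ne0$, then also

$$|\cos\theta_{T+1}^{(j)}|\ge1-c_0\kappa^{-2}\,|\beta_{T+1}^{(j)}-\beta^*|_2^2. \tag{3.4}$$

Inequality (3.4) is the angle bound of CZZ, who treat $\kappa$ as a nonzero constant. Their penalty corresponds to $\ell=\log N$. For this choice, (3.3) gives their stated rate

$$O_p\big\{(s\log p/N)^{1/2}+\gamma^T\big\}$$

whenever $\log N=O(\log p)$. Without that condition the printed statement is false (Appendix A.5), and (3.3) gives the corrected rate with $\log N$. Alternatively, choosing $\ell=\log p$ restores the stated rate for any $p\to\infty$. No condition on $s$ is needed.

Taking $b=\widehat\beta$ in Proposition 1 gives two further conclusions at little cost: convergence to the pooled estimate, and a statistical constant that does not grow with the network.

**Corollary 1.**

(a) Let the graph and step lengths be as in Proposition 1. If $\lambda_{\min}(\widehat\Sigma)\ge\mu>0$, then $|\beta_T-\mathbf 1\otimes\widehat\beta|_2\le\exp\{K(1+|\beta_0|_2^2)\}\gamma^T$, with $K$ and $\gamma$ depending on the same quantities as there.

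(b) Assume (A1), (A3) and (A4), and take $\lambda$ as in Theorem 1 with $\ell\ge1$. There are $m_0$ and $c>0$, depending only on $c_0,c_1,C_1$, such that for $m\ge m_0$, with probability at least $1-2e^{-\ell}-e^{-cN}$,

$$\lambda_{\min}(\widehat\Sigma)\ge\frac1{4c_0}\quad\text{and}\quad|\widehat\beta-\beta^*|_2\le16c_0^{3/2}\sqrt s\,\lambda .$$

(c) The constant $C$ in (3.3) can be chosen independently of $m$ and $\mathcal G$.

Part (a) recovers Proposition 1 of CZZ when the pooled loss is strongly convex, and in particular when the local losses are. Parts (a) and (b) are nonasymptotic, so they also apply when $m$ grows with $N$. The network then affects only the geometric term.

## 4. Conclusion

The error bound for decentralized 1-bit CS follows from one energy inequality centered at the true parameter. The nonsmooth penalty is handled by two coordinatewise constructions, and the data enter through a gradient bound and a restricted curvature bound. We have not optimized $\gamma$ or the factor multiplying $\gamma^T$, and their sharp dependence on the graph is a natural next question. The support recovery theorem of CZZ concerns the pooled estimate under additional assumptions and is not treated here.

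## Appendix: Proofs

### A.1 Proof of Lemma 1

Condition on $(\mathbf x_j^{\mathrm T}\beta^\dagger,\xi_j,\varepsilon_j)$, which determines $Y_j$. By independence and (A1), $E(\mathbf x_jY_j)=\Sigma\beta^\dagger E(Y_j\mathbf x_j^{\mathrm T}\beta^\dagger)$. The scalar factor lies in $[-1,1]$ by the Cauchy–Schwarz inequality. Now average over $j$. ∎

### A.2 Proof of Proposition 1

In this proof, $\lesssim$ hides constants that depend only on $\mathcal G,\tau,\rho_-,\rho_+$ and $\mu$. Let $W$ and $D$ be the adjacency and degree matrices of $\mathcal G$, and set

$$L=\tau(D-W)\otimes I_p,\qquad M=\{\mathrm{diag}(\rho_j)+\tau(D+W)\}\otimes I_p,\qquad H=\mathrm{diag}(\widehat\Sigma_1,\ldots,\widehat\Sigma_m).$$

Since $D+W\succeq0$, we have $M\succeq H$ and $M\succeq\rho_-I$. The operator norms of $M,H,L,L^+$ are $\lesssim1$. By (A2), the range of $L$ consists of the vectors with block average zero.

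The updates (2.2) read

$$\mathbf p_{t+1}=\mathbf p_t+L\beta_t,\qquad (M+L)\beta_{t+1}+z_{t+1}=M\beta_t-\big(\nabla f_j(\beta_t^{(j)})\big)_j-\mathbf p_{t+1},$$

where $z_{t+1}\in[-\lambda,\lambda]^{mp}$ is a subgradient of $\lambda|\cdot|_1$ at $\beta_{t+1}$. In the variables $\Delta_t=\beta_t-\mathbf 1\otimes b$ and $u_t=-\mathbf p_{t+1}-(\nabla f_j(b))_j$, they become

$$u_t=u_{t+1}+L\Delta_{t+1},\qquad u_{t+1}-z_{t+1}=(M-H)(\Delta_{t+1}-\Delta_t)+H\Delta_{t+1}. \tag{A.1}$$

Moreover, $\bar u_t=-\nabla f(b)$ for every $t$. Define

$$\mathcal K=\{a\in[-\lambda,\lambda]^{mp}:\bar a=-\nabla f(b)\},\qquad V_t=|\Delta_t|_M^2+\min_{a\in\mathcal K}|u_t-a|_{L^+}^2 .$$

By (3.1), the compact set $\mathcal K$ contains $-\mathbf 1\otimes\nabla f(b)$. Fix $t$, and drop the subscript $t+1$ from $\beta,\Delta,u$ and $z$.

*Step 1: Expand two squares.* Let $a$ attain the minimum in $V_t$. Since $u-a$ is in the range of $L$, (A.1) gives

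$$\begin{aligned}|u_t-a|_{L^+}^2&=|u-a|_{L^+}^2+2\langle u-a,\Delta\rangle+|\Delta|_L^2,\\ |\Delta_t|_M^2\ge|\Delta_t|_{M-H}^2&=|\Delta|_M^2-2\langle u-z,\Delta\rangle+|\Delta|_H^2+|\Delta-\Delta_t|_{M-H}^2 .\end{aligned}$$

Adding the two lines, we obtain

$$V_t-V_{t+1}\ge Q+2\langle z-a,\Delta\rangle,\qquad Q=|\Delta-\Delta_t|_{M-H}^2+|\Delta|_H^2+|\Delta|_L^2. \tag{A.2}$$

*Step 2: Replace the local estimates by one vector.* For each coordinate $k$, let $w_k$ be the point of $[\min_j\beta_k^{(j)},\max_j\beta_k^{(j)}]$ nearest zero, and put $v=w-b$. For every $j$, $w_k$ lies between $0$ and $\beta_k^{(j)}$. When $|\alpha|\le\lambda$, the function $x\mapsto\lambda|x|-\alpha x$ does not increase as $x$ moves toward zero. Using first the subgradient inequality and then this monotonicity,

$$\begin{aligned}\langle z-a,\Delta\rangle&\ge\sum_j\big\{\lambda|\beta^{(j)}|_1-\lambda|b|_1-\langle a^{(j)},\beta^{(j)}-b\rangle\big\}\\&\ge\sum_j\big\{\lambda|w|_1-\lambda|b|_1-\langle a^{(j)},w-b\rangle\big\}=mG_b(v).\end{aligned} \tag{A.3}$$

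Since $w_k$ lies within the range of the $\beta_k^{(j)}$, we also have

$$|v|_2\le|\Delta|_2\lesssim V_{t+1}^{1/2},\qquad|\Delta-\mathbf 1\otimes v|_2^2\le m^2\tau^{-1}|\Delta|_L^2\lesssim Q. \tag{A.4}$$

For the second bound, apply the Cauchy–Schwarz inequality, in each coordinate, along a path joining the nodes with the smallest and largest values.

*Step 3: Move $z$ into $\mathcal K$.* For each $k$, the numbers $z_k^{(1)},\ldots,z_k^{(m)}$ and the target average $\bar u_k$ lie in $[-\lambda,\lambda]$. If $\bar z_k>\bar u_k$, lower these numbers within the interval until their average is $\bar u_k$. If $\bar z_k<\bar u_k$, raise them instead. The total movement is $m|\bar z_k-\bar u_k|$. The result is a point $a'\in\mathcal K$ with $|a'-z|_2\le m|\bar z-\bar u|_2\le\sqrt m\,|z-u|_2$. By (A.1),

$$|u-a'|_2\le(1+\sqrt m)|u-z|_2\lesssim Q^{1/2}. \tag{A.5}$$

*Step 4: Solve a scalar recursion.* Put $d=V_{t+1}^{1/2}$. By (A.4) and (A.5),

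$$d\lesssim|v|_2+Q^{1/2},\qquad m|v|_{\widehat\Sigma}^2=|\mathbf 1\otimes v|_H^2\le2|\Delta|_H^2+2|\Delta-\mathbf 1\otimes v|_H^2\lesssim Q .$$

The function $\phi$ is increasing, with $\phi(x)\le x^2$ and $\phi(Ax)\le A^2\phi(x)$ for $A\ge1$. Hence (3.1) gives

$$\phi(d)\lesssim\phi(|v|_2)+Q\lesssim h(v)+Q .$$

By (A.2) and (A.3), $V_t-V_{t+1}\ge Q+2mh(v)-2m\eta\min(|v|_2,1)$. Since $\phi(d)=d\min(d,1)$ and $|v|_2\lesssim d$, there are constants $c,K_1>0$ such that

$$V_t-V_{t+1}\ge\big(2cV_{t+1}^{1/2}-K_1\eta\big)\min\big(V_{t+1}^{1/2},1\big)\qquad\text{for all }t\ge0. \tag{A.6}$$

Suppose that $V_T^{1/2}>K_1\eta/c$. Backward induction in (A.6) shows that, for every $t<T$, we have $V_t^{1/2}>K_1\eta/c$ and $V_t\ge V_{t+1}+c\min(V_{t+1},1)$. The inequalities $e^x\ge1+x$ and $\min(x,1)\ge1-e^{-x}$ turn this into

$$e^{V_t}-1\ge(1+c)\big(e^{V_{t+1}}-1\big).$$

Therefore $V_T\le e^{V_T}-1\le(1+c)^{-T}e^{V_0}$. In all cases, with $\gamma=(1+c)^{-1/2}$,

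$$\rho_-^{1/2}|\Delta_T|_2\le V_T^{1/2}\le K_1\eta/c+e^{V_0/2}\gamma^T .$$

Finally, $|Y_{i,j}|=1$ implies $|\nabla f_j(b)|_2\le\rho_+|b|_2+\rho_+^{1/2}$. Taking $a=-\mathbf 1\otimes\nabla f(b)$ in the definition of $V_0$ gives $V_0\lesssim1+|\beta_0|_2^2+|b|_2^2$. ∎

### A.3 Proof of Theorem 1

We use three standard inequalities.

- *Bernstein's inequality* (Vershynin, 2018, Section 2.8). An average of $N$ independent centered variables with sub-exponential norms at most $A$ exceeds $x$ in absolute value with probability at most $2\exp\{-cN\min(x^2/A^2,x/A)\}$, where $c>0$ is absolute.

- *Symmetrization and contraction* (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\zeta=N^{-1}\sum_{i,j} r_{i,j}\mathbf x_{i,j}$, where the $r_{i,j}$ are independent uniform signs. If $\psi$ is $A$-Lipschitz, $\psi(0)=0$ and $U\subset\mathbb R^p$ is bounded, then
$$Z=\sup_{v\in U}\Big|\frac1N\sum_{i,j}\big\{\psi(\mathbf x_{i,j}^{\mathrm T}v)-E\psi(\mathbf x_{i,j}^{\mathrm T}v)\big\}\Big|\quad\text{satisfies}\quad EZ\le4A\,E\sup_{v\in U}|v^{\mathrm T}\zeta| .$$

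- *Bounded differences* (McDiarmid, 1989). If changing one of $N$ independent arguments changes $Z$ by at most $A/N$, then $\mathbb P(Z>EZ+x)\le\exp(-2Nx^2/A^2)$.

The next lemma is routine. Its second part uses a familiar truncation argument (see Wainwright, 2019, Chapter 9). Its constants, including the lower bound on $C_0$, depend only on $c_0,c_1,C_1$.

**Lemma 2.** Assume (A1), (A3) and (A4). Take $\lambda$ as in Theorem 1 with $\ell\ge1$, and let $\mu=1/(4c_0)$.

(i) With probability at least $1-2e^{-\ell}$, $|\nabla f(\beta^*)|_\infty\le\lambda/2$.

(ii) With probability at least $1-e^{-cN}$, $|v|_{\widehat\Sigma}^2\ge\mu|v|_2^2$ for all $v$ with $\lambda|v|_1\le|v|_2$. If $m$ is at least a constant $m_0$, the same holds for all $v\in\mathbb R^p$.

*Proof.* (i) The vector $\nabla f(\beta^*)=N^{-1}\sum_{i,j}\mathbf x_{i,j}(\mathbf x_{i,j}^{\mathrm T}\beta^*-Y_{i,j})$ has mean zero, so centering each summand does not change it. By Lemma 1, $|\beta^*|_2^2\le c_0$. Each coordinate of a summand is thus a product of two sub-Gaussian variables and has bounded sub-exponential norm. Also $N\min(\lambda^2,\lambda)\ge C_0\ell$ when $C_0\ge1$. For large $C_0$, Bernstein's inequality bounds the failure probability by $2pe^{-2\ell}\le2e^{-\ell}$.

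(ii) Let $U$ be the set of unit vectors under consideration, which we may assume is nonempty. The function $\psi(x)=\min(x^2,B^2)$ is $2B$-Lipschitz and satisfies $x^2-x^4/B^2\le\psi(x)\le x^2$. By (A3) and (A4), we can fix $B$ so that $E\psi(\mathbf x_j^{\mathrm T}v)\ge3\mu$ for all $j$ and all unit $v$.

The coordinates of $\sqrt N\zeta$ have bounded sub-Gaussian norms. In the two cases, respectively, $E\sup_{v\in U}|v^{\mathrm T}\zeta|$ is at most

$$\lambda^{-1}E|\zeta|_\infty\le C\lambda^{-1}\sqrt{\log(2p)/N}\le 2C/C_0\qquad\text{and}\qquad E|\zeta|_2\le\sqrt{c_0p/N}\le\sqrt{c_0/m}.$$

So $EZ\le\mu$ when $C_0$ and $m_0$ are large. By bounded differences, $Z\le2\mu$ with probability at least $1-\exp(-2N\mu^2/B^4)$. On that event, $|v|_{\widehat\Sigma}^2\ge3\mu-Z\ge\mu$ for all $v\in U$. ∎

*Proof of Theorem 1.* Work on the intersection of the two events of Lemma 2, the event (3.2), and the event that $(\widehat\Sigma_j)_{11}\ge1/(2c_0)$ for all $j$. The last event has probability tending to one by Chebyshev's inequality, and it lets us take $\rho_-=1/(2c_0)$.

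We check (3.1) with $b=\beta^*$ and $\eta=2\lambda\sqrt{c_0s}$. The gradient condition is Lemma 2(i). For real $x$ and $y$, we have $|x+y|-|x|\ge|y|-2\min(|x|,|y|)$. Since $\beta^*$ has at most $s$ nonzero entries and $|\beta^*|_2^2\le c_0$,

$$G_{\beta^*}(v)\ge\frac\lambda2|v|_1-2\lambda\sum_k\min(|\beta_k^*|,|v_k|)\ge\frac\lambda2|v|_1-\eta\min(|v|_2,1). \tag{A.7}$$

This is a variant of the basic lasso inequality (Bickel, Ritov and Tsybakov, 2009), and it says that $h(v)\ge\lambda|v|_1/2\ge0$. If $\lambda|v|_1>|v|_2$, then $h(v)\ge|v|_2/2\ge\mu|v|_2$. Otherwise $|v|_{\widehat\Sigma}^2\ge\mu|v|_2^2$ by Lemma 2(ii). Hence (3.1) holds.

Proposition 1 now gives (3.3) with $R=\exp\{K(1+c_0+|\beta_0|_2^2)\}$, which is $O_p(1)$ by (A5).

For (3.4), write $\theta=\theta_{T+1}^{(j)}$. The distance from $\beta^*$ to the span of $\beta_{T+1}^{(j)}$ is $|\beta^*|_2|\sin\theta|$, and it is at most $|\beta_{T+1}^{(j)}-\beta^*|_2$. The claim follows from $|\cos\theta|\ge1-\sin^2\theta$ and $|\beta^*|_2^2\ge\kappa^2/c_0$. ∎

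### A.4 Proof of Corollary 1

(a) The vector $-\nabla f(\widehat\beta)$ is a subgradient of $\lambda|\cdot|_1$ at $\widehat\beta$. Thus $|\nabla f(\widehat\beta)|_\infty\le\lambda$ and $G_{\widehat\beta}\ge0$, so (3.1) holds with $b=\widehat\beta$ and $\eta=0$. Also $f(\widehat\beta)\le F(0)=1/2$, which gives $\mu|\widehat\beta|_2^2\le|\widehat\beta|_{\widehat\Sigma}^2\le4$. Apply Proposition 1.

(b) Work on the events of Lemma 2, and put $v=\widehat\beta-\beta^*$. With $\mu=1/(4c_0)$ and $\eta=2\lambda\sqrt{c_0s}$, (2.1) and (A.7) give $0\ge\mu|v|_2^2/2-\eta|v|_2$. Hence $|v|_2\le2\eta/\mu$.

(c) For $m\ge m_0$, combine (a) and (b). Only finitely many graphs have fewer than $m_0$ nodes, and for these we take the largest constant supplied by Theorem 1. ∎

### A.5 The logarithm in the rate

Let $\mathbf x_j\sim\mathcal N(0,I_p)$, $\varepsilon_j\sim\mathcal N(0,1)$, $\xi_j=1$ and $\beta^\dagger=(1,0,\ldots,0)^{\mathrm T}$. Then $s=1$ and $\kappa$ is a positive constant. Fix $m\ge m_0$ and take $\ell=\log N$.

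By Corollary 1(b), $\widehat\beta\ne0$ with probability tending to one, which forces $|\nabla f(\widehat\beta)|_\infty=\lambda$. Lemma 2(i) and (3.2) then give

$$\rho_+|\widehat\beta-\beta^*|_2\ge|\nabla f(\widehat\beta)-\nabla f(\beta^*)|_\infty\ge\lambda/2 .$$

By Corollary 1(a), the error at $T=N$ is therefore at least a constant multiple of $(\log N/N)^{1/2}$, with probability tending to one. This is $O_p\{(\log p/N)^{1/2}+\gamma^N\}$ only if $\log N=O(\log p)$.

## References

Agarwal, A., S. Negahban, and M. J. Wainwright (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *The Annals of Statistics 40*(5), 2452–2482.

Alghunaim, S. A., K. Yuan, and A. H. Sayed (2019). A linearly convergent proximal gradient algorithm for decentralized optimization. *Advances in Neural Information Processing Systems 32*. arXiv:1905.07996.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics 37*(4), 1705–1732.

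Blumensath, T. and M. E. Davies (2009). Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis 27*(3), 265–274.

Boufounos, P. T. and R. G. Baraniuk (2008). 1-bit compressive sensing. In *42nd Annual Conference on Information Sciences and Systems*, pp. 16–21.

Chang, T.-H., M. Hong, and X. Wang (2015). Multi-agent distributed optimization via inexact consensus ADMM. *IEEE Transactions on Signal Processing 63*(2), 482–497.

Chen, C., Z. Zhu, and L. Zhu (in press). Efficient decoding from heterogeneous 1-bit compressive measurements over networks. *Statistica Sinica*. doi:10.5705/ss.202024.0329.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards 49*(4), 263–265.

Huang, J., Y. Jiao, X. Lu, and L. Zhu (2018). Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM Journal on Scientific Computing 40*(4), A2062–A2086.

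Ji, Y., G. Scutari, Y. Sun, and H. Honnappa (2023). Distributed sparse regression via penalization. *Journal of Machine Learning Research 24*. arXiv:2111.06530.

Latafat, P., N. M. Freris, and P. Patrinos (2019). A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. *IEEE Transactions on Automatic Control 64*(10), 4050–4065.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

LeVeque, R. J. (2002). *Finite Volume Methods for Hyperbolic Problems*. Cambridge University Press.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *The Annals of Statistics 17*(3), 1009–1052.

Liu, W., X. Mao, and X. Zhang (2022). Fast and robust sparsity learning over networks: A decentralized surrogate median regression approach. *IEEE Transactions on Signal Processing 70*, 797–809.

Maros, M., G. Scutari, Y. Sun, and G. Cheng (2022). Decentralized sparse linear regression via gradient-tracking: Linear convergence and statistical guarantees. arXiv:2201.08507.

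McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, pp. 148–188. Cambridge University Press.

Shi, W., Q. Ling, G. Wu, and W. Yin (2015). EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM Journal on Optimization 25*(2), 944–966.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Yuan, T. and X. Xiao (2026). Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization. arXiv:2609.27400.
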